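\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools}
\usepackage{amsfonts, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\p}{\mathcal{I}}
\newcommand{\w}{\mathrm{W}}
\newcommand{\ui}{\mathrm{U}_i}
\newcommand{\G}{\mathrm{G}}
\newcommand{\aopt}{a^{\mathrm{opt}}}
\newcommand{\pose}{\mathrm{PoSE}}

\title{Quality of Sink Equilibria in Misaligned Multi-Agent Systems
through a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Agents that pursue a shared objective through imperfect utilities may never
settle on a Nash equilibrium, and their long-run behavior is then described by
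a sink equilibrium. For finite games with a nonnegative, smooth welfare
function, Konda, Chandan, and Marden bound the quality of sink equilibria under
two notions of misalignment, arithmetic and geometric, using a lemma and two
separate arguments. We obtain both guarantees from one inequality, proved in a
few lines. The proof does not need best responses to be unique, and it halves
the loss term in the arithmetic guarantee. The geometric guarantee is false as
printed: for misalignment $\beta$, it omits a factor $(1-\beta)^2$ that is
present in its original proof. We give a two-agent counterexample and prove the
guarantee with this factor restored. The corrected guarantee is best possible
when $0<\beta<1$, there are $n\ge 2$ agents, and the smoothness parameters
satisfy $0<\lambda_c\le\min(\mu_c,n-1)$.
\end{abstract}

\section{Introduction}
\label{sec:int}

Many distributed systems are run by letting each agent repeatedly improve its
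own \emph{utility function}, while the designer measures success by a global
\emph{welfare function}. If every utility equals the welfare, the agents play a
potential game \cite{monderer}, and the outcome can be assessed through its
Nash equilibria. Estimation errors and limited information break this
agreement. The \emph{best response process} may then cycle forever, and the
relevant outcomes are its \emph{sink equilibria} \cite{goemans}.

\textbf{How much welfare can be lost when the utilities are only close to the
welfare?} Konda, Chandan, and Marden address this question in
\cite[Theorem~1]{konda}. Assuming a smooth welfare function and unique best
responses, they state one guarantee for \emph{arithmetic} misalignment and
another for \emph{geometric} misalignment. Their proof establishes a lemma on
stationary distributions and then treats the two cases by different
calculations.

\textbf{Can one argument account for both guarantees?} We show that it can.
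Each notion of misalignment confines the utilities between two multiples of the
welfare, and only the ratio of these multiples matters. Under that hypothesis,
one step of the process gives an inequality from which both guarantees can be
read off, with ties allowed. The arithmetic guarantee comes out stronger than
in \cite{konda}. The geometric guarantee cannot be proved as printed, because
it is false. We prove the version that the calculation in \cite{konda} actually
yields.

The proof in \cite{konda} is the closest earlier work and the only proof of the
theorem that we know. Our comparison of a best response with a deviation to the
optimum is taken from its geometric case. Sink equilibria and the price of
sinking are due to Goemans, Mirrokni, and Vetta \cite{goemans}. Smoothness, and
the idea of averaging it over a distribution of play, come from Roughgarden
\cite{roughgarden}. Nadav and Roughgarden \cite{nadav} characterized the
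distributions to which smoothness bounds always apply. Bachrach, Syrgkanis,
Tardos, and Vojnovi\'c \cite[Theorem~11]{bachrach} combined a one-step welfare
estimate with stationarity to bound coalitional sink equilibria, and our proof
is of the same kind. Dynamics in perturbed potential games were studied in
\cite{balcan, candogan}. None of these results is assumed below.

Section~\ref{sec:model} sets up the model and gives an example.
Section~\ref{sec:results} contains the theorem and its proof.
Section~\ref{sec:tight} discusses tightness, and Section~\ref{sec:conc}
concludes. The construction used for tightness is in the Appendix.

\section{Preliminaries}
\label{sec:model}

A game $\G$ has agents $\p=\{1,\dots,n\}$, finite action sets $\ac_i$, and joint
actions $a\in\ac=\ac_1\times\dots\times\ac_n$. Agent $i$ has a utility
$\ui:\ac\to\mathbb{R}$, and the system has a welfare
$\w:\ac\to\mathbb{R}_{\ge0}$ that is not identically zero. We fix a maximizer
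$\aopt$ of $\w$, and write $(\bar a_i,a_{-i})$ for the result of replacing
agent $i$'s action in $a$ by $\bar a_i$.

One step of the \emph{best response process} from $a$ selects an agent $i$
uniformly at random. That agent switches to a uniformly random maximizer of
$\ui(\,\cdot\,,a_{-i})$. This defines a Markov chain on $\ac$. A distribution
$\sigma$ is \emph{stationary} if one step from $a\sim\sigma$ produces a joint
action whose law is again $\sigma$.

\begin{defn}
A \emph{sink equilibrium} is a stationary distribution whose support is a
strongly connected component of the chain with no outgoing transitions. With
$\mathrm{SE}$ denoting the set of sink equilibria, the \emph{price of sinking}
is
\begin{equation}
\pose(\G)=\min_{\sigma\in\mathrm{SE}}
\frac{\E_{a\sim\sigma}[\w(a)]}{\w(\aopt)}.
\end{equation}
\end{defn}

\begin{ex}[Reluctant Sensors]
\label{ex:sensors}
Two sensors are each off ($a_i=0$) or on ($a_i=1$), and the welfare is
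$\w(a)=1+2a_1+2a_2$. A sensor overestimates the welfare when it is off and
underestimates it when it is on: $\ui(a)=2\w(a)$ if $a_i=0$, and
$\ui(a)=\w(a)/2$ if $a_i=1$. The utilities are shown in Table~\ref{tab:util}.
Since $2>3/2$ and $6>5/2$, staying off is strictly dominant. Thus best
responses are unique, the only sink equilibrium is the point mass at $(0,0)$,
and $\pose(\G)=1/5$.
\end{ex}

\begin{table}[h!]
\centering
\begin{tabular}{c|cc}
 & $a_2=0$ & $a_2=1$ \\ \hline
$a_1=0$ & $(2,\,2)$ & $(6,\,3/2)$ \\
$a_1=1$ & $(3/2,\,6)$ & $(5/2,\,5/2)$
\end{tabular}
\caption{Utilities $(\mathrm{U}_1,\mathrm{U}_2)$ in Example~\ref{ex:sensors}.}
\label{tab:util}
\end{table}

\section{Main Results}
\label{sec:results}

We begin with the two hypotheses of \cite{konda}. The first concerns the
welfare alone. Given $\mu_c\ge\lambda_c\ge0$ with $\mu_c>0$, we call $\w$
\emph{$(\lambda_c,\mu_c)$-smooth} if, for every $a\in\ac$,
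\begin{equation}
\label{eq:smooth}
\sum_{i\in\p}\big(\w(a)-\w(\aopt_i,a_{-i})\big)
\le\mu_c\w(a)-\lambda_c\w(\aopt).
\end{equation}
The second ties the utilities to the welfare.

\begin{defn}
For $\beta\in[0,1]$, a game is \emph{$\beta$-arithmetically misaligned} if, for
all $i$ and $a$,
\begin{equation*}
(1-\beta)\w(a)\le\ui(a)\le(1+\beta)\w(a).
\end{equation*}
For $\beta\in[0,1)$, it is \emph{$\beta$-geometrically misaligned} if, for all
$i$ and $a$,
\begin{equation*}
(1-\beta)\w(a)\le\ui(a)\le\w(a)/(1-\beta).
\end{equation*}
\end{defn}

For smooth welfare and unique best responses, \cite[Theorem~1]{konda} asserts
that
\begin{equation}
\label{eq:oldart}
\pose(\G)\ge\max\Big(\frac{\lambda_c-4\beta n}{\mu_c},\,0\Big)
\end{equation}
in the arithmetic case, and that
\begin{equation}
\label{eq:oldgeo}
\pose(\G)\ge\frac{\lambda_c}{(1-\beta)^2\mu_c+(1-(1-\beta)^2)n}
\end{equation}
in the geometric case. The second assertion needs a correction.

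\begin{prop}
\label{prop:false}
There is a geometrically misaligned game with smooth welfare and unique best
responses for which Eq.~\eqref{eq:oldgeo} fails.
\end{prop}

\begin{proof}
Example~\ref{ex:sensors} is geometrically misaligned with $\beta=1/2$. The left
side of Eq.~\eqref{eq:smooth} is $-2(1-a_1)-2(1-a_2)=\w(a)-5$, so we may take
$\lambda_c=\mu_c=1$. The right side of Eq.~\eqref{eq:oldgeo} is then $4/7$,
whereas $\pose(\G)=1/5$.
\end{proof}

The error in \cite{konda} occurs in the final rearrangement. The last display
of the geometric proof there gives the numerator $(1-\beta)^2\lambda_c$, not
$\lambda_c$. The radio signalling bound \cite[Proposition~2]{konda} is derived
from Eq.~\eqref{eq:oldgeo}, so its derivation needs the same correction.

We now merge the two cases. Both say that, for some $h>0$ and $\rho\in[0,1]$,
\begin{equation}
\label{eq:band}
\rho h\,\w(a)\le\ui(a)\le h\,\w(a)\quad\text{for all $i$ and $a$}.
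\end{equation}
Arithmetic misalignment is the case $h=1+\beta$, $\rho=(1-\beta)/(1+\beta)$.
Geometric misalignment is the case $h=1/(1-\beta)$, $\rho=(1-\beta)^2$.

\begin{thm}
\label{thm:main}
Let $\G$ be a finite game with $(\lambda_c,\mu_c)$-smooth welfare that
satisfies Eq.~\eqref{eq:band}. Best responses need not be unique. Then
\begin{equation}
\label{eq:main}
\pose(\G)\ge\max\Big(\frac{\lambda_c-(1-\rho)n}{\mu_c},\,
\frac{\rho\lambda_c}{\rho\mu_c+(1-\rho)n}\Big).
\end{equation}
In particular, $\beta$-arithmetic misalignment gives
\begin{equation}
\label{eq:art}
\pose(\G)\ge\max\Big(\frac{\lambda_c-2\beta n}{\mu_c},\,0\Big),
\end{equation}
which implies Eq.~\eqref{eq:oldart}, and $\beta$-geometric misalignment gives
\begin{equation}
\label{eq:geo}
\pose(\G)\ge
\frac{(1-\beta)^2\lambda_c}{(1-\beta)^2\mu_c+(1-(1-\beta)^2)n}.
\end{equation}
\end{thm}

\begin{proof}
Choose units so that $\w(\aopt)=1$. Draw $a$ from a sink equilibrium and,
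independently, a uniform agent $i$. Let $b$ be the joint action after $i$ best
responds, and let $c=(\aopt_i,a_{-i})$. Put $x=\E[\w(a)]$ and $y=\E[\w(c)]$.

Agent $i$ could have moved to $c$, so
\begin{equation*}
h\,\w(b)\ge\ui(b)\ge\ui(c)\ge\rho h\,\w(c).
\end{equation*}
By stationarity $b$ has the same law as $a$, and hence $x\ge\rho y$. Taking
expectations in Eq.~\eqref{eq:smooth} now gives
\begin{equation}
\label{eq:key}
\boxed{\;\lambda_c-\mu_c x\;\le\;n(y-x)\;\le\;n(1-\rho)\,y.\;}
\end{equation}
Using $y\le1$ gives the first bound in Eq.~\eqref{eq:main}. Multiplying by
$\rho$ and using $\rho y\le x$ gives the second. Finally, Eq.~\eqref{eq:art}
follows from $1-\rho=2\beta/(1+\beta)\le2\beta$ and $x\ge 0$, and
Eq.~\eqref{eq:geo} follows from $\rho=(1-\beta)^2$.
\end{proof}

The argument is shorter than the one in \cite{konda} for two reasons. First,
the arithmetic case needs no calculation of its own. The proof in \cite{konda}
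passes between welfare and utility four times, at a cost of $\beta$ each time.
Two of these passages take place at the current joint action $a$, whose utility
we never consider. This is why $4\beta$ becomes $2\beta$. Second, we treat the
next state $b$ as a random variable instead of summing over a best response
map. The identity in \cite[Lemma~1]{konda} is then replaced by the definition
of stationarity, and ties need no attention.

The two guarantees thus differ only in how $y$ is bounded in
Eq.~\eqref{eq:key}, and each applies to both kinds of misalignment. For
example, the second bound in Eq.~\eqref{eq:main} shows that arithmetic
misalignment also gives
\begin{equation}
\label{eq:artsharp}
\pose(\G)\ge\frac{(1-\beta)\lambda_c}{(1-\beta)\mu_c+2\beta n}.
\end{equation}
This is positive whenever $\lambda_c>0$ and $\beta<1$, while
Eq.~\eqref{eq:oldart} is vacuous once $\beta\ge\lambda_c/(4n)$.

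\section{Tightness of the Guarantee}
\label{sec:tight}

It remains to ask whether something between Eq.~\eqref{eq:geo} and the printed
Eq.~\eqref{eq:oldgeo} could be true. In the following range, nothing stronger
than Eq.~\eqref{eq:geo} holds. The range includes the pairs
$(\lambda_c,\mu_c)=(1,2)$ and $(1,3)$ used in the applications of \cite{konda},
for every $n\ge2$.

\begin{prop}
\label{prop:tight}
Let $n\ge2$, $0<\lambda_c\le\min(\mu_c,n-1)$, $0<\rho<1$, and $h>0$. Among
$n$-agent games with $(\lambda_c,\mu_c)$-smooth welfare and unique best
responses that satisfy Eq.~\eqref{eq:band},
\begin{equation*}
\inf_{\G}\pose(\G)=\frac{\rho\lambda_c}{\rho\mu_c+(1-\rho)n}.
\end{equation*}
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

For these parameters and every $\beta\in(0,1)$, Eqs.~\eqref{eq:geo} and
\eqref{eq:artsharp} are therefore best possible, and Eq.~\eqref{eq:oldgeo} is
false. In particular, the decay with $n$ noted in \cite{konda} cannot be
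removed without further hypotheses. It is not caused by cycling, since the poor
sink equilibrium in the construction is a strict Nash equilibrium. We make no
tightness claim for $\lambda_c>n-1$.

\section{Conclusion}
\label{sec:conc}

In finite games with smooth welfare, the arithmetic and geometric guarantees on
the price of sinking both follow from Eq.~\eqref{eq:key}, which uses best
response optimality, stationarity, and smoothness once each. This proves the
arithmetic guarantee of \cite{konda} with a better constant, and the geometric
guarantee in its corrected form, without assuming unique best responses. In the
range of Proposition~\ref{prop:tight}, any stronger guarantee must use more
about the game than its smoothness and misalignment parameters.

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Theorem~\ref{thm:main} gives the lower bound. For the upper bound, fix
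$r\in(\rho,1)$ and set
\begin{equation*}
y=\frac{\lambda_c}{r\mu_c+(1-r)n},\qquad x=ry.
\end{equation*}
Since $0<\lambda_c\le\mu_c$ and $\lambda_c<n$, we have $0<x<y<1$. Let
$\ac_i=\{0,1\}$, and let $k$ be the number of agents playing $1$ in $a$. Define
$\w(a)=x$ if $k=0$, $\w(a)=y$ if $k=1$, and $\w(a)=1$ if $k\ge2$. Take
$\aopt=(1,\dots,1)$. In the three cases, Eq.~\eqref{eq:smooth} is verified by
\begin{align*}
k=0:&\quad n(x-y)=\mu_c x-\lambda_c,\\
k=1:&\quad (n-1)(y-1)\le\lambda_c(y-1)\le\mu_c y-\lambda_c,\\
k\ge2:&\quad 0\le\mu_c-\lambda_c.
\end{align*}
The first line restates the definitions of $x$ and $y$, and the second uses
$\lambda_c\le\min(\mu_c,n-1)$.

Next define
\begin{equation*}
\ui(a)=\begin{cases}
h\,\w(a)&\text{if } a_i=\max_{j\ne i}a_j,\\
\rho h\,\w(a)&\text{otherwise},
\end{cases}
\end{equation*}
so that Eq.~\eqref{eq:band} holds. If some other agent plays $1$, then agent
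$i$ receives $h$ from action $1$ and at most $\rho h$ from action $0$. If all
other agents play $0$, then agent $i$ receives $rhy$ from action $0$ and
$\rho hy<rhy$ from action $1$. Best responses are therefore unique, and
$(0,\dots,0)$ is a strict Nash equilibrium. The point mass on it is a sink
equilibrium, so
\begin{equation*}
\pose(\G)\le x=\frac{r\lambda_c}{r\mu_c+(1-r)n}.
\end{equation*}
Letting $r$ decrease to $\rho$ completes the proof.
\end{proof}

\end{document}
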